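# Target–Aware Inference with Unknown Proposals: How to Compete with the Best Proposal Using 2D+1 Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware Bayesian inference (TABI) splits a posterior expectation into three integrals. It computes each exactly from one sample, provided that the optimal proposal is supplied. We replace the supplied proposal by a $D$-parameter analytic family, which need not be identifiable and need not contain the optimal proposal. For every $N\ge 2D+1$, we construct an $N$-sample estimator whose mean squared error is at most a constant times that of importance sampling with the best member of the family, uniformly over all integrands. There is no additive adaptation error. In particular, the estimate is exact whenever the family contains the optimal proposal, a setting in which the established rate for adaptive TABI is at best $\mathcal O(1/N^2)$. For any prescribed $\varepsilon>0$, the factor lost on a fixed integrand is asymptotically at most $1+\varepsilon$. The threshold $2D+1$ is optimal for every $D$ among all adaptive randomized algorithms. The case $D=0$ is the three-sample theorem of TABI.

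**Keywords:** Bayesian inference, adaptive importance sampling, zero variance, oracle inequalities, singular models

## 1. Introduction

Predictions and decisions in a Bayesian model are computed from posterior expectations. When the function being averaged is known in advance, the sampler can be designed around it. Rainforth et al. (2020) showed how far this can go: their TABI estimator returns any integrable posterior expectation exactly from three samples (their Theorem 1).

That theorem requires three optimal proposals in normalized form, and their normalizing constants determine the answer. In an application, one has a family of proposals and must learn which member to use. For this setting, Rainforth et al. (2020, Theorem 4) assume that the weight variances tend to zero polynomially, and obtain rates of at best $\mathcal O(1/N^2)$. Later work reduces the number of proposals (Owen, 2025) or couples them (Branchini and Elvira, 2024), with guarantees stated for given proposals. General results on learned proposals are asymptotic (Portier and Delyon, 2018) or contain an additive adaptation error (Akyildiz and Míguez, 2021). Such an error dominates when the best proposal is very accurate, which is the regime that motivates TABI.

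In this work, we show that no additive error is necessary. For every analytic family with $D$ parameters in a compact box, any budget of at least $2D+1$ evaluations suffices to match the best member up to a factor that does not depend on the integrand. The families covered include Gaussian mixtures with coincident or empty components. We also show that $2D$ evaluations do not suffice in general, and that analyticity cannot be replaced by infinite differentiability.

Section 2 gives the setting. Section 3 presents the estimator, its guarantees, the lower bounds, and related work. The longer proofs are in Appendix A.

## 2. Background

### 2.1. Problem Setting

Let $\mathcal X\subseteq\mathbb R^d$ be open and connected. A *target* is a measurable function $\gamma\ge0$ on $\mathcal X$ with $0<Z:=\int\gamma<\infty$. We access $\gamma$ only by pointwise evaluation, and count each evaluation as one sample. No smoothness is assumed of $\gamma$.

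Importance sampling with $N$ draws from a valid proposal $q$ estimates $Z$ with relative mean squared error (MSE) $N^{-1}\int(\gamma/Z-q)^2/q$. For a family $\mathcal Q=\{q_\theta:\theta\in\Theta\}$, our benchmark is therefore $\chi^2/N$, where

$$\chi^2:=\inf_{\theta\in\Theta}\int\frac{(\gamma/Z-q_\theta)^2}{q_\theta}. \tag{1}$$

Here $0/0=0$, and a positive number divided by zero is infinite.

### 2.2. The TABI Estimator

For a joint density $p(x,y)$ and a posterior-integrable function $f=f^+-f^-$, define

$$\gamma_1^\pm(x)=p(x,y)f^\pm(x),\qquad \gamma_2(x)=p(x,y),$$

with integrals $E_1^\pm$ and $E_2>0$. The posterior expectation and its TABI estimate are

$$\mu=\frac{E_1^+-E_1^-}{E_2},\qquad \hat\mu=\frac{\hat E_1^+-\hat E_1^-}{\hat E_2}. \tag{2}$$

The three estimates are independent and use $N$, $K$, and $M$ samples respectively. A component with zero integral is dropped. With importance sampling proposals proportional to the three targets, all weights are constant and $\hat\mu=\mu$.

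### 2.3. Analytic Proposal Families

**Definition 1** *Let $\Theta\subset\mathbb R^D$ be a compact box. A family of probability densities $q_\theta(x)=h(x)a(\theta,x)$, with $h\ge0$ measurable, is* analytic *if the following hold for some bounded open $U\subset\mathbb C^D$ containing $\Theta$.*

1. *The function $a:U\times\mathcal X\to\mathbb C$ is jointly real-analytic, holomorphic in $\theta$, and real on $\Theta\times\mathcal X$.*
2. *There are a strictly positive probability density $\rho$ and a constant $L$ such that $|h(x)a(\theta,x)|\le L\rho(x)$ on $U\times\mathcal X$.*

The following families are analytic.

- Any single density $q$, with $D=0$, $h=q$, and $a=1$.
- Exponential families with analytic sufficient statistic $S$, when $\Theta$ maps analytically into the interior of the natural parameter space. The envelope comes from $|e^{\vartheta\cdot S}|\le\sum_j e^{\vartheta_j\cdot S}$, valid when $\operatorname{Re}\vartheta$ lies in the convex hull of finitely many natural parameters $\vartheta_j$. This covers Gaussian, Gamma, and Beta proposals.
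- Finite mixtures of analytic families with a common $h$, using stick-breaking weights in $[0,1]$.
- On bounded $\mathcal X$, densities proportional to $h\,e^{g(\theta,\cdot)}$, where $h$ is integrable and $g$ is analytic near $\Theta\times\overline{\mathcal X}$. For example, $g$ may be a network with $\tanh$ activations.

The factor $h$ can carry known nonsmooth features of $f^\pm$. We require neither identifiability nor a nonsingular Fisher information.

We write

$$\mathcal C=\{cq_\theta:c\ge0,\ \theta\in\Theta\},\qquad \|g\|_\infty=\sup_x\frac{|g(x)|}{\rho(x)},\qquad \|g\|_s^2=\int\frac{g^2}{s}$$

for a positive probability density $s$. Both norms are at least $\int|g|$.

## 3. Target–Aware Inference with Unknown Proposals

### 3.1. The Problem with Fitting a Proposal

Adaptation by moment matching estimates $\theta$ from averages of random locations. These averages fluctuate even at the optimal proposal. Fitting $cq_\theta$ to the *values* of $\gamma$ avoids this noise and can recover a member of $\mathcal C$ exactly.

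The difficulty is stability. Two members of $\mathcal C$ may be far closer at the evaluated points than they are overall, so a small misspecification can cause a much larger error in $c$. For mixtures, the inverse function theorem does not exclude this, because the parameterization degenerates. The following lemma is our main tool.

**Lemma 2** *For every analytic family with $D\ge1$ parameters, there are a constant $C$ and a randomized procedure that evaluates $\gamma$ at $2D+1$ points and returns $u_0=c_0q_{\theta_0}\in\mathcal C$ such that*

$$\mathbb E\|u_0-u\|_\infty^2\le C\|\gamma-u\|_\rho^2\qquad\text{for every target }\gamma\text{ and every }u\in\mathcal C. \tag{3}$$

**Proof** See Appendices A.1 and A.2. ■

The procedure draws $2D$ points from fixed small sets. It uses their values to choose where to draw the last point, and then minimizes the largest residual.

### 3.2. The Estimator

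For $D=0$ we use ordinary importance sampling. For $D\ge1$, fix $\varepsilon>0$ and set

$$\delta=\frac{\varepsilon}{1+\varepsilon},\qquad s_\theta=(1-\delta)q_\theta+\delta\rho,$$

$$n=\left\lfloor\tfrac13(N-2D-1)^{2/3}\right\rfloor,\qquad n'=N-2D-1-2n.$$

Each step below uses fresh samples.

1. **Probe.** Obtain $u_0=c_0q_{\theta_0}$ from Lemma 2.

2. **Choose a proposal.** Draw $n$ independent points from $\rho$ and form
$$J_n(c,\theta)=\frac1n\sum_{i=1}^n\frac{(\gamma-cq_\theta)^2}{s_\theta\,\rho}(x_i).$$
Let $(c_1,\theta_1)$ minimize $J_n$ subject to $\int|cq_\theta-u_0|\le3J_n(c_0,\theta_0)^{1/2}$. Put $u_1=c_1q_{\theta_1}$ and $s=s_{\theta_1}$.

3. **Choose a control variate.** Draw $n$ independent points from $s$ and form
$$\ell(v)=\frac1n\sum_{i=1}^n\frac{(\gamma-u_1)\,v}{s^2}(x_i).$$
Let $u_2=c_2q_{\theta_2}$ minimize $\|u-u_1\|_s^2-2\ell(u-u_1)$ over $u\in\mathcal C$.

4. **Estimate.** Draw $n'$ independent points from $s$ and return
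$$\hat Z=c_2+\frac1{n'}\sum_{i=1}^{n'}\frac{\gamma(x_i)-u_2(x_i)}{s(x_i)}.$$

If $n=0$, we skip Steps 2 and 3, taking $u_2=u_1=u_0$ and $s=s_{\theta_0}$. If $n'=0$, we return $c_0$. Every objective is continuous in $(c,\theta)$ and is either coercive in $c$ or restricted to a compact set. We take measurable minimizers throughout.

**Theorem 3** *For every analytic family with $D$ parameters and every $\varepsilon>0$, there is a constant $C$ such that, for all $N\ge2D+1$ and all targets with $\chi<\infty$,*

$$\mathbb E\left[\Big(\frac{\hat Z}{Z}-1\Big)^2\right]\le\Big(1+\varepsilon+CN^{-1/3}+C\min\{1,\chi^2\}\Big)\frac{\chi^2}{N}. \tag{4}$$

*The estimator is unbiased when $N\ge2D+2$. For each fixed target it also satisfies*

$$\limsup_{N\to\infty}N\,\mathbb E\big[(\hat Z/Z-1)^2\big]\le(1+\varepsilon)\chi^2. \tag{5}$$

**Proof** See Appendix A.3. ■

We now run the estimator independently on the three TABI targets, each with its own analytic family of at most $D$ parameters. Let $V_1^+,V_1^-,V_2$ be the corresponding right sides of (4), assumed finite, and put

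$$R=\frac{(E_1^+)^2V_1^++(E_1^-)^2V_1^-}{E_2^2}+\mu^2V_2.$$

If each $V$ is replaced by its benchmark value, $R$ becomes the leading-order MSE of TABI with the best proposals in the three families. Since $\hat E_2$ can be near zero, we state the finite-sample bound for a truncated loss. The error is taken to be infinite when $\hat E_2=0$.

**Theorem 4** *If $N,K,M\ge2D+2$, then for every $T>0$,*

$$\Big(\mathbb E\big[\min\{|\hat\mu-\mu|,T\}^2\big]\Big)^{1/2}\le\sqrt R+T\sqrt{V_2}. \tag{6}$$

*If $N,K,M\ge2D+1$, the same holds with $3R$ in place of $R$. In particular, if the families contain the optimal proposals, then $\hat\mu=\mu$ almost surely for all $N,K,M\ge2D+1$.*

**Proof** Let $\tau=\hat E_2/E_2$ and $\Lambda=(\hat E_1^+-\hat E_1^--\mu\hat E_2)/E_2$, so that $\hat\mu-\mu=\Lambda/\tau$. The truncated error $t$ satisfies

$$t\le|\tau|t+|1-\tau|t\le|\Lambda|+T|1-\tau|,$$

including when $\tau=0$. The variable $\Lambda$ is a sum of three independent errors whose second moments sum to at most $R$. Hence $\mathbb E\Lambda^2\le R$ when these errors are centered, and $\mathbb E\Lambda^2\le3R$ in general. Minkowski's inequality gives both bounds. If the families contain the optimal proposals, then $R=V_2=0$. ■

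If $|\mu|\le T/2$ is known, clipping $\hat\mu$ to that range turns (6) into a bound on the ordinary root MSE.

**Remark 5** *For $D=0$, Theorem 4 contains Theorem 1 of Rainforth et al. (2020). It also improves their Theorem 4 for standard importance weights with proposals from analytic families. Every such weight has variance at least $Z^2\chi^2$, so their hypothesis of vanishing weight variances forces $\chi=0$. Our error is then zero after $2D+1$ samples per component.*

### 3.3. Computational Cost

The results count evaluations of the model. The other operations are sampling, optimization, and integration involving the known family and the stored model values. They may be nonconvex or expensive, and we do not claim a polynomial running time. The constant $C$ comes from compactness arguments and is not explicit. It depends on the family and on $\varepsilon$, but on neither $\gamma$ nor $N$.

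### 3.4. Discussion and Theoretical Insights

We now show that the sample threshold, the leading constant, and the regularity assumption in Theorem 3 cannot be improved in the following senses. An *algorithm* may be adaptive, randomized, and biased.

**Theorem 6**

*(a) For every $D$, there is an analytic family with $D$ parameters for which no algorithm using at most $2D$ evaluations satisfies $\mathbb E[(\hat Z/Z-1)^2]\le A\chi^2$ for all targets with a finite constant $A$.*

*(b) Fix any family and any $\chi_0>0$. If an algorithm using at most $N\ge1$ evaluations satisfies this inequality for all targets with $\chi\le\chi_0$, then $A\ge(1+\sqrt N)^{-2}$.*

*(c) There is a one-parameter family of positive densities, jointly $C^\infty$ on $[0,1]^2$, for which no algorithm with a finite budget is almost surely exact on every member of $\mathcal C$.*

**Proof** See Appendix A.4. ■

The examples in (a) and (c) are also posterior expectations, with $p(x,y)=1$ on $(0,1)$ and $f=\gamma$. The threshold in (a) concerns the error bound in the worst case over families. Exactness alone can be cheaper: in a minimal exponential family, $D+1$ suitable evaluations determine a member of $\mathcal C$.

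### 3.5. Related Work

The decomposition (2) is that of Rainforth et al. (2020). Owen (2025) approaches zero asymptotic variance with two proposals through an estimating equation. Branchini and Elvira (2024) study dependence between the numerator and the denominator. Our concern is the cost of finding the proposals.

Limits such as (5) are familiar from Portier and Delyon (2018). Akyildiz and Míguez (2021) give finite-sample bounds for exponential families with an additive optimization error. Exponential convergence to zero variance is known for certain Markov chain problems (Kollman et al., 1999; Meester, 2018). To our knowledge, the uniform multiplicative bound (4) and its exact sample threshold are new. Steps 2 to 4 use defensive mixtures (Hesterberg, 1995) and proposal densities as control variates (Owen and Zhou, 2000).

Exact recovery *inside* a family has clear precedents. Regression on log-density values achieves it for exponential families (Richard and Zhang, 2007; Salimans and Knowles, 2013). Sontag (2002) showed that $2r+1$ generic experiments distinguish all distinguishable members of an analytic family with $r$ parameters. We use his dimension count, but identification alone gives no error bound for targets outside the family.

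Counting limiting secant directions is a known route to bi-Lipschitz projections of semialgebraic sets (Birbrair et al., 2021; Cahill et al., 2024). Bounded division has been used for uniform estimates in analytic families by Françoise and Yomdin (1997). Holomorphic envelope conditions are standard in the study of singular statistical models (Watanabe, 2009). Theorem 6(b) adapts a classical argument, whose constant appears in Hodges and Lehmann (1950) and Mathé (1995).

#### 3.5.1. Alternative Approaches

For a finite-dimensional *linear* space, errors proportional to the distance from the space are available from determinantal quadrature (Ermakov and Zolotukhin, 1960) and randomized least squares (Dolbeault and Chkifa, 2023). Leluc et al. (2022) combine exactness on such a space with adaptive sampling. These results do not give (4), since even the one-parameter Gaussian location family has an infinite-dimensional span.

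## 4. Conclusions

The exactness of TABI does not depend on knowing the optimal proposals. With a $D$-parameter analytic family, $2D+1$ evaluations per component give an error proportional to that of the best proposal, and no smaller number works for all such families. Explicit constants and efficient implementations for particular mixture families remain open.

## Appendix A. Proofs

Throughout, $C$ denotes a finite constant that depends only on the family and $\varepsilon$, and may change between occurrences. We use two groups of standard facts.

**Holomorphic germs** (Gunning and Rossi, 1965, Chapter II). The ring of holomorphic germs at a point $p$ is Noetherian. By Krull's intersection theorem, each ideal satisfies $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Suppose that $F_1,\dots,F_k$ are holomorphic on a neighborhood $\Omega$ of $p$ and generate $I$. Cartan's division theorem provides a neighborhood $\Omega'$ of $p$ and a constant $C$ with the following property. Every bounded holomorphic $\Phi$ on $\Omega$ whose germ lies in $I$ equals $\sum_jg_jF_j$ on $\Omega'$, with $g_j$ holomorphic and $|g_j|\le C\sup_\Omega|\Phi|$.

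**Dimension** (van den Dries, 1986; 1998, Chapter 4). Call a set *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations, products, projections, and closure. For a nonempty definable $S\subseteq\mathbb R^m$:

- $\dim S=0$ exactly when $S$ is finite, and $\dim S<m$ exactly when $S$ is Lebesgue null;
- $\dim(\overline S\setminus S)<\dim S$;
- for a definable map on $S$, the set $S_j$ of points whose fiber has dimension $j$ is definable, and its preimage has dimension $\dim S_j+j$ if it is nonempty.

### A.1. Normalized Differences

Fix a closed box $B\subset\mathcal X$ such that $B\cap\{h>0\}$ has positive measure. Let $P=[0,1]\times\Theta^2$. For $p=(\lambda,\theta,\theta')$, put

$$F(p,x)=\lambda a(\theta,x)-(1-\lambda)a(\theta',x).$$

Every element of $\mathcal C-\mathcal C$ is a nonnegative multiple of some $hF(p,\cdot)$. Given $z_1,\dots,z_k\in B$, define

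$$\Delta(p)=\Big(\sum_jF(p,z_j)^2\Big)^{1/2},\qquad \Gamma=\Big\{\Big(p,\frac{(F(p,z_j))_j}{\Delta(p)}\Big):p\in P,\ \Delta(p)>0\Big\}.$$

For $\xi=(p,w)\in\Gamma$, let $G(\xi,x)=F(p,x)/\Delta(p)$. The set $\overline\Gamma$ is compact and definable, with

$$\dim\overline\Gamma\le2D+1,\qquad\dim(\overline\Gamma\setminus\Gamma)\le2D. \tag{7}$$

For a finite signed measure $\nu$ on $\mathcal X$, define the holomorphic function $\Phi_\nu(\theta)=\int h\,a(\theta,\cdot)\rho^{-1}\,d\nu$ on $U$.

**Lemma 7** *The points $z_j$ can be chosen so that the following hold.*

*(a) $G$ extends to a continuous definable function on $\overline\Gamma\times B$. Each $G(\xi,\cdot)$ is analytic and not identically zero.*

*(b) $\|hF(p,\cdot)\|_\infty\le C\Delta(p)$ for all $p\in P$.*

*(c) For all $v\in\mathcal C-\mathcal C$ and all $\nu$,*

$$\|v\|_\infty\le C\int|v|,\qquad\Big|\int\frac v\rho\,d\nu\Big|\le C\|\Phi_\nu\|_{L^2(U)}\int|v|.$$

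**Proof** Choose convex complex neighborhoods $\Omega$ of $P$ and $W$ of $B$ such that $\Omega$ has compact closure in $\mathbb C\times U\times U$ and $F$ extends to a bounded holomorphic function on $\Omega\times W$. Let $I_p$ be the ideal generated at $p$ by the germs of $F(\cdot,z)$, $z\in B$. Call a bounded holomorphic function on $\Omega$ *admissible* if its germ lies in $I_p$ for every $p\in P$.

Each $I_p$ is generated by finitely many of the $F(\cdot,z)$. Apply the division theorem at every $p$, pass to a finite subcover of $P$, and collect the generators as $z_1,\dots,z_k$. Near each point of $P$, every admissible $\Phi$ then has a representation

$$\Phi=\sum_jg_jF(\cdot,z_j),\qquad|g_j|\le C\sup_\Omega|\Phi|. \tag{8}$$

In particular, $|\Phi(p)|\le C\Delta(p)\sup_\Omega|\Phi|$ on $P$.

We next identify admissible functions. Let $\mathcal D$ be a finite linear combination of derivatives at $p$, of orders zero and higher, that annihilates $I_p$. By Krull's theorem, a germ lies in $I_p$ if every such $\mathcal D$ annihilates it. The function $x\mapsto\mathcal DF(\cdot,x)$ is analytic on $\mathcal X$, holomorphic on $W$, and zero on $B$. It therefore vanishes on both $\mathcal X$ and $W$. Thus $F(\cdot,x)$ is admissible for every $x\in\mathcal X\cup W$. The envelope and Cauchy's estimates permit differentiation under the integral, so $\lambda\Phi_\nu(\theta)-(1-\lambda)\Phi_\nu(\theta')$ is admissible as well.

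For fixed $x\in W$, (8) gives the local formula $G((p,w),x)=\sum_jg_j(p)w_j$. Hence $G(\cdot,x)$ extends continuously to $\overline\Gamma$. Also by (8), the functions $G(\xi,\cdot)$, $\xi\in\Gamma$, are uniformly bounded and holomorphic on $W$. By Montel's theorem, the extension is holomorphic in $x$ and jointly continuous. Its graph over $\overline\Gamma\times B$ is the closure of a definable set. Finally, $G((p,w),z_j)=w_j$ and $|w|=1$. This proves (a).

On a compact subset of $U$, a holomorphic function is bounded by a constant times its $L^2(U)$ norm. Thus (8) gives

$$\Big|\int\frac{hF(p,\cdot)}{\rho}\,d\nu\Big|\le C\Delta(p)\|\Phi_\nu\|_{L^2(U)}. \tag{9}$$

Taking $\nu$ to be a point mass proves (b).

The function $\xi\mapsto\int_Bh|G(\xi,\cdot)|$ is positive by (a), and lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on $\overline\Gamma$. Hence $\Delta(p)\le C\int h|F(p,\cdot)|$. Combining this with (b) and (9), and rescaling, proves (c). ■

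### A.2. Proof of Lemma 2

**Proof** *Generic points.* Let $S$ be definable with $\dim S\le j$. Let $H:S\times B\to\mathbb R$ be definable, with every $H(\xi,\cdot)$ analytic and not identically zero. The set

$$\{(\xi,x_1,\dots,x_m):H(\xi,x_i)=0\text{ for all }i\}$$

has dimension at most $j+m(d-1)$. By the fiber formula, for almost every $(x_1,\dots,x_m)\in B^m$ its fiber has dimension at most $j-m$, and is empty if $j<m$.

Let $B^+$ be the support of Lebesgue measure restricted to $B\cap\{h>0\}$. It has positive measure. Apply the preceding observation, with $m=2D$, to $G$ on $\overline\Gamma$, to $G$ on $\overline\Gamma\setminus\Gamma$, and to $a$ on $\Theta$. By (7), we obtain $b_1,\dots,b_{2D}\in B^+$ such that:

- $\Sigma:=\{\xi\in\overline\Gamma:G(\xi,b_i)=0\text{ for all }i\}$ has dimension at most one;
- $\Sigma\setminus\Gamma$ is finite;
- $\alpha(\theta):=(a(\theta,b_i))_{i\le2D}$ is nonzero for every $\theta\in\Theta$.

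*The last point.* Write $\omega(\theta)=\alpha(\theta)/|\alpha(\theta)|$. For a unit vector $o\in\mathbb R^{2D}$, let $\Theta_o=\{\theta:\omega(\theta)=o\}$. We claim that $\Theta_o$ carries only finitely many distinct functions $a(\theta,\cdot)$.

For $\theta,\theta'\in\Theta_o$, a unique $\lambda\in(0,1)$ satisfies $\lambda\alpha(\theta)=(1-\lambda)\alpha(\theta')$. If $\Delta(\lambda,\theta,\theta')=0$, Lemma 7(b) gives $\lambda q_\theta=(1-\lambda)q_{\theta'}$. Integration then gives $\lambda=1/2$, and analyticity gives $a(\theta,\cdot)=a(\theta',\cdot)$. So every pair with distinct functions yields a point of $\Sigma$. If there were infinitely many functions, the projection of $\Sigma$ to the coordinates $(\theta,\theta')$ would have infinite fibers over infinitely many $\theta$. It would have dimension at least two, a contradiction.

For $\xi\in\overline\Gamma$, let $\theta_\xi$ denote its coordinate $\theta$. If $\xi\in\Sigma\cap\Gamma$ and $\theta_\xi\in\Theta_o$, then its coordinate $\theta'$ also lies in $\Theta_o$. Moreover, $G(\xi,\cdot)$ is determined by the two functions $a(\theta_\xi,\cdot)$ and $a(\theta',\cdot)$. Since $\Sigma\setminus\Gamma$ is finite, the collection

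$$\{G(\xi,\cdot):\xi\in\Sigma,\ \omega(\theta_\xi)=o\}$$

is finite. Choose $b_o\in B^+$ at which none of its members vanishes. By compactness of $\overline\Gamma$, there is $\kappa_o>0$ such that

$$|\omega(\theta_\xi)-o|+\max_{i\le2D+1}|G(\xi,x_i)|\ge3\kappa_o \tag{10}$$

for all $\xi\in\overline\Gamma$ and all $(x_1,\dots,x_{2D+1})$ sufficiently near $(b_1,\dots,b_{2D},b_o)$. Cover the unit sphere by finitely many open balls with centers $o\in O$ and radii $\kappa_o$. Put $\kappa=\min_{o\in O}\kappa_o$.

*The procedure.* Choose sets $A_i$, $i\le2D$, and $A_o$, $o\in O$, of positive measure within small neighborhoods in $B$ of $b_i$ and $b_o$. By the definition of $B^+$, we can require $h/\rho$ to be bounded away from zero on these sets. Take the neighborhoods small enough for (10) to apply. Also require that, for all $\theta$ and all $x_i\in A_i$, the vector $(a(\theta,x_i))_{i\le2D}$ has norm bounded away from zero and direction within $\kappa/2$ of $\omega(\theta)$.

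Draw $x_i$ from $\rho$ conditioned on $A_i$, and set $g=(\gamma(x_i)/h(x_i))_{i\le2D}$. Choose $o\in O$ with $\big|g/|g|-o\big|<\kappa_o$, or any $o\in O$ if $g=0$. Draw $x_{2D+1}$ from $\rho$ conditioned on $A_o$. Let $u_0\in\mathcal C$ minimize

$$r(u)=\max_{i\le2D+1}\frac{|\gamma(x_i)-u(x_i)|}{h(x_i)}.$$

*Stability.* Fix $u=cq_\theta$. Since $r(u_0)\le r(u)$,

$$\max_{i\le2D+1}\frac{|u(x_i)-u_0(x_i)|}{h(x_i)}\le2r(u). \tag{11}$$

There is a constant $\kappa'>0$ such that $r(u)<\kappa'c$ forces $g\ne0$ and $\big|g/|g|-\omega(\theta)\big|\le\kappa$. Suppose first that $r(u)<\kappa'c$, so that $|\omega(\theta)-o|\le2\kappa_o$. Write $u-u_0=(c+c_0)hF(p,\cdot)$ with $p=(c/(c+c_0),\theta,\theta_0)$. If $\Delta(p)>0$, then (10) and (11) give $(c+c_0)\Delta(p)\le2r(u)/\kappa$. This inequality is trivial if $\Delta(p)=0$. Lemma 7(b) now yields $\|u-u_0\|_\infty\le Cr(u)$.

Suppose instead that $c\le r(u)/\kappa'$. Then (11) and the lower bound on the norm of $(a(\theta_0,x_i))_{i\le2D}$ give $c_0\le Cr(u)$. Again $\|u-u_0\|_\infty\le L(c+c_0)\le Cr(u)$.

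Finally, summing over the finitely many sets $A$ used above,

$$\mathbb E\,r(u)^2\le\sum_A\frac1{\rho(A)}\int_A\frac{(\gamma-u)^2}{h^2}\,\rho\le C\|\gamma-u\|_\rho^2.$$

This proves (3). ■

### A.3. Proof of Theorem 3

**Proof** For $D=0$ the relative MSE equals $\chi^2/N$, so assume $D\ge1$. Fix any $\theta_*$ at which the integral in (1) is finite. Denote that integral by $\chi_*^2$, and put $u_*=Zq_{\theta_*}$. It suffices to prove the bounds with $\chi_*$ and then take the infimum. Since $q_{\theta_*}\le L\rho$,

$$\|\gamma-u_*\|_\rho^2\le LZ^2\chi_*^2. \tag{12}$$

*Steps 1 and 2.* Lemma 2 gives $\mathbb E\|u_0-u_*\|_\infty^2\le CZ^2\chi_*^2$. As $|c_0-Z|\le\|u_0-u_*\|_\infty$, this proves (4) for $N=2D+1$.

Let $J(c,\theta)=\|\gamma-cq_\theta\|_{s_\theta}^2$. Since $s_\theta\ge\delta\rho$, we have $\mathbb EJ(c_0,\theta_0)\le CZ^2\chi_*^2$. If $n\ge1$, then $\mathbb EJ_n(c_0,\theta_0)=\mathbb EJ(c_0,\theta_0)$. The constraint in Step 2 and Lemma 7(c) therefore give

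$$\mathbb E\|u_1-u_*\|_\infty^2+\mathbb E\|u_1-u_*\|_s^2+\mathbb E\|\gamma-u_1\|_s^2\le CZ^2\chi_*^2. \tag{13}$$

This also holds when $n=0$.

*Step 3.* Suppose that $n\ge1$. Condition on Steps 1 and 2, and put $e=\gamma-u_1$. Define

$$\nu=\frac1n\sum_{i=1}^n\frac{e\rho}{s^2}(x_i)\,\delta_{x_i}-\frac{e\rho}{s}\,dx,$$

so that $\int v\rho^{-1}d\nu=\ell(v)-\int ev/s$. By Lemma 7(c), with $H=C\|\Phi_\nu\|_{L^2(U)}$,

$$\Big|\ell(v)-\int\frac{ev}{s}\Big|\le H\|v\|_s\qquad\text{for all }v\in\mathcal C-\mathcal C. \tag{14}$$

Each $\Phi_\nu(\theta)$ is a centered sample mean, and $\mathbb E|\Phi_\nu(\theta)|^2\le L^2\|e\|_s^2/(\delta^2n)$. Integrating over $U$ and then using (13) gives $\mathbb EH^2\le CZ^2\chi_*^2/n$.

Write $\hat v=u_2-u_1$. Comparing the objective at $\hat v$ and at $0$ gives $\|\hat v\|_s\le2(\|e\|_s+H)$. Comparing it with any $v\in\mathcal C-u_1$, and using (14) twice, gives

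$$\|e-\hat v\|_s^2\le\|e-v\|_s^2+2H(\|v\|_s+\|\hat v\|_s).$$

Take the better of $v=0$ and $v=u_*-u_1$. By (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\gamma-u_2\|_s^2\le\mathbb EY+\frac{CZ^2\chi_*^2}{\sqrt n},\qquad Y:=\min\big\{J(c_1,\theta_1),\ \|\gamma-u_*\|_s^2\big\}. \tag{15}$$

*A uniform bound on $Y$.* Put $t=\|q_{\theta_1}-q_{\theta_*}\|_\infty\le L$. The identity

$$Z(q_{\theta_1}-q_{\theta_*})=(u_1-u_*)+(Z-c_1)q_{\theta_1}$$

gives $Zt\le(1+L)\|u_1-u_*\|_\infty$. Hence $\mathbb Et^2\le C\min\{1,\chi_*^2\}$. Also,

$$q_{\theta_*}\le q_{\theta_1}+t\rho\le\max\{1+\varepsilon,t/\delta\}\,s\le(1+\varepsilon+t^2/\delta^2)\,s.$$

It follows that $Y\le CZ^2\chi_*^2$ always, and that

$$\mathbb EY\le\big(1+\varepsilon+C\min\{1,\chi_*^2\}\big)Z^2\chi_*^2. \tag{16}$$

*Step 4.* If $N\ge2D+2$, then $n'\ge1$. Given the earlier steps, $\hat Z$ has mean $Z$ and variance at most $\|\gamma-u_2\|_s^2/n'$. This quantity is integrable, so $\hat Z$ is unbiased. If $n=0$, then $N\le2D+6$, and (13) gives (4). Otherwise $n^{-1/2}\le CN^{-1/3}$ and $N/n'\le1+CN^{-1/3}$, so (15) and (16) give (4).

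*The limit.* Use a single run of Step 1 and a single infinite sample for Step 2 for all $N$, and condition on Step 1. The summands of $J_n$ are continuous in $(c,\theta)$. They are bounded by $2(\gamma^2/\rho^2+c^2L^2)/\delta$, which is $\rho$-integrable by (12). The uniform law of large numbers gives $J_n\to J$ almost surely, uniformly on compact sets. In particular, the feasible sets of Step 2 stay within one compact set.

The point $(c_0,\theta_0)$ is always feasible. If $J(Z,\theta_*)<J(c_0,\theta_0)$, then

$$\int|u_*-u_0|\le J(Z,\theta_*)^{1/2}+J(c_0,\theta_0)^{1/2}<2J(c_0,\theta_0)^{1/2},$$

so $(Z,\theta_*)$ is eventually feasible too. In either case, almost surely,

$$\limsup_{n\to\infty}J(c_1,\theta_1)\le J(Z,\theta_*)\le(1+\varepsilon)Z^2\chi_*^2.$$

Since $Y$ is uniformly bounded, the reverse Fatou lemma and (15) prove (5). ■

### A.4. Proof of Theorem 6

**Proof of (a)** For $D=0$, an algorithm without evaluations cannot be exact on both $q$ and $2q$. Let $D\ge1$, $\mathcal X=(0,1)$, and $k=2D+6$. For $\beta\in\mathbb R^{D+1}$, put

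$$P_\beta(x)=\sum_{j=0}^D\beta_jx^j,\qquad I(\beta)=\int_0^1P_\beta^k.$$

The densities $q_\theta=P_{(\theta,1)}^k/I(\theta,1)$, with $|\theta_j|\le2^{D+1}+2$, form an analytic family. For $\beta$ in

$$\mathcal K=[-2^D-1,\,2^D+1]^D\times[1/2,3/2],$$

we have $P_\beta^k\in\mathcal C$. By compactness, $I$ is bounded above and away from zero on $\mathcal K$. Similarly, there is $\kappa>0$ such that

$$v^\top\nabla^2I(\beta)\,v=k(k-1)\int_0^1P_\beta^{k-2}P_v^2\ge\kappa\qquad(\beta\in\mathcal K,\ |v|=1). \tag{17}$$

For small $\eta>0$, consider the targets $\gamma_\beta=P_\beta^k\,\mathbb 1\{|P_\beta|>\eta\}$. Their integrals satisfy $0\le I(\beta)-Z\le\eta^k$, and

$$\chi^2\le(I(\beta)-Z)/Z=\mathcal O(\eta^k).$$

An algorithm with the asserted guarantee would therefore have $\mathbb E(\hat Z-I(\beta))^2=\mathcal O(\eta^k)$, uniformly on $\mathcal K$. Integrate over $\beta$ and fix a suitable random seed. For each small $\eta$ this gives a deterministic algorithm with

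$$\int_{\mathcal K}(\hat Z-I(\beta))^2\,d\beta=\mathcal O(\eta^k), \tag{18}$$

where the implied constant does not depend on $\eta$. We may assume that it queries exactly $2D$ distinct points.

Let $x_1,\dots,x_D$ be its first $D$ queries when all answers are zero. Let $\beta^0$ be the coefficient vector of $\prod_i(x-x_i)$. The ball $\mathcal B$ of radius $\eta'=\eta/\sqrt{D+1}$ about $\beta^0$ lies in $\mathcal K$. For $\beta\in\mathcal B$ we have $|P_\beta(x_i)|\le\eta$, so the first $D$ answers are indeed zero.

Now draw $\beta\sim\mathcal N(\beta^0,\sigma^2\mathrm{Id})$, with $\sigma=\eta'/(1+\sqrt{2D})$. Feed the algorithm $D$ zeros, followed by the true answers. On $\mathcal B$ this coincides with its actual run. Condition on the values of $P_\beta$ at the last $D$ queries, which determine $\hat Z$. These are sequentially chosen, linearly independent linear measurements of a Gaussian vector. Conditionally, therefore,

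$$\beta=\bar\beta+\sigma\tau v,\qquad\tau\sim\mathcal N(0,1),$$

where $\bar\beta$ and the unit vector $v$ are determined by the measurements. Since $\mathbb E|\bar\beta-\beta^0|^2=D\sigma^2$, we have $|\bar\beta-\beta^0|\le\sqrt{2D}\,\sigma$ with probability at least $1/2$. On this event, the segment $|\tau|\le1$ lies in $\mathcal B$.

On that segment, (17) shows that $\psi(\tau)=I(\bar\beta+\sigma\tau v)-\hat Z$ has $\psi''\ge\kappa\sigma^2$. Hence

$$\psi(\tau-\tfrac12)-2\psi(\tau)+\psi(\tau+\tfrac12)\ge\kappa\sigma^2/4\qquad(|\tau|\le\tfrac12),$$

and so $\|\psi\|_{L^2[-1,1]}\ge\kappa\sigma^2/16$. The Gaussian expectation of $(\hat Z-I(\beta))^2\mathbb 1_{\mathcal B}$ is thus at least a positive constant times $\sigma^4$. The Gaussian density is at most $\sigma^{-(D+1)}$. The left side of (18) is therefore at least a positive constant times $\eta^{D+5}$. Since $k>D+5$, this contradicts (18) as $\eta\to0$. ■

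**Proof of (b)** Fix $q\in\mathcal Q$ and partition $\mathcal X$ into $k$ cells of equal $q$-mass. Draw $m$ with $(1+m)/2\sim\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$. Given $m$, draw independent signs $\zeta_1,\dots,\zeta_k$ with mean $m$. The Bayes risk for estimating $m$ from $N$ signs under squared loss is $(1+\sqrt N)^{-2}$ (Hodges and Lehmann, 1950).

Set $\gamma=(1+t\zeta_j)q$ on cell $j$, and let $\bar\zeta$ be the average sign. Then $Z=1+t\bar\zeta$ and $\chi^2\le t^2/Z^2$, so $\chi\le\chi_0$ for small $t>0$. By the assumed guarantee, $(\hat Z-1)/t$ estimates $\bar\zeta$ with MSE at most $A$. The algorithm sees at most $N$ distinct signs, and these are independent given $m$, however the cells are chosen. Since $\mathbb E(\bar\zeta-m)^2\le1/k$,

$$\sqrt A+k^{-1/2}\ge(1+\sqrt N)^{-1}.$$

Letting $k\to\infty$ completes the proof. ■

**Proof of (c)** Take smooth bumps $\phi_j\ge0$, each with maximum one, supported on disjoint intervals in $(0,1)$. Choose $t_j>0$ decreasing fast enough that

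$$1+\sum_jt_j\phi_j(\theta)\phi_j(x)$$

is $C^\infty$, and normalize it in $x$. The cone $\mathcal C$ contains $1$ and every $1+t_j\phi_j$.

On $\gamma=1$, an exact algorithm returns $1$ almost surely. Its probabilities of visiting the intervals sum to at most its budget, so it misses some interval $j$ with positive probability. On that event it also returns $1$ for $\gamma=1+t_j\phi_j$, whose integral exceeds one. ■
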